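# Learning MTP₂ Gaussian Graphical Models without Bridges via Rank-One Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bridge-block decomposition of Wang, Ying and Palomar assembles the MTP₂ Gaussian estimator from independent sub-problems, provided that every thresholded edge between clusters is a bridge. We ask what remains true when these edges are not bridges. Their formula can then be indefinite and wrong by a constant per edge, however long the cycles are. We show that one rank-one correction repairs it. For every data set and every partition there is a unique vector $v\ge0$ such that the formula, applied to $S-vv^\top$, gives a positive semidefinite matrix annihilating $v$. After damping, this matrix is optimal up to an error that decays exponentially in the length of the cycles between clusters, at any correlation strength and for any degrees. Some short cycles and many light edges are also allowed, so the thresholded graph may be dense. The error certificate is sharp up to a constant at girths 6, 8 and 12. For single-node clusters, we characterize when the decomposition gives the optimal value up to $o(1)$ per variable.

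## 1 Introduction

A Gaussian distribution is multivariate totally positive of order two (MTP₂) when its precision matrix has no positive off-diagonal entry. Estimating this matrix is a log-determinant program [2, 3] whose objective couples all $p$ variables. Wang, Ying and Palomar [1] showed that the coupling disappears across bridges of the thresholded sample covariance graph. The clusters can be solved separately and then glued by an explicit formula.

Many large graphs have few bridges or none, including random regular graphs and networks of communities linked in more than a tree. For graphs without bridges, [1, Appendix C.2] suggests the same formula on an arbitrary partition as a warm start, without an error bound. This raises the question studied here: *does the decomposition need bridges, or is it enough that the edges between clusters lie on no short cycle?*

For the formula as it stands, long cycles are not enough. They become enough once a rank-one matrix is subtracted from the data. We make three contributions.

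- We introduce the *deflation vector* of a partition. We prove that it exists, is unique, and is the only local maximizer of a function that is evaluated cluster by cluster.
- We prove a non-asymptotic error bound for the deflated formula. It assumes nothing about degrees, cluster sizes or conditioning, and it does not require weak correlations.
- We give matching lower bounds and, for single-node clusters, a necessary and sufficient condition for asymptotic exactness.

### 1.1 Notation and Organization

The symbols $\ge$ and $>$ are entrywise, $\succeq$ is the semidefinite order, and $X_U$ is a principal submatrix. We use the following terms.

- **Cross pair.** Given a partition $\mathcal P$ of $\mathcal V=\{1,\dots,p\}$ into clusters $\mathcal V_k$, a cross pair consists of two nodes in different clusters. In the *singleton partition*, each cluster has one node.
- **Girth.** A set of cross pairs defines a multigraph on the clusters. Its girth is the length of a shortest cycle. Parallel edges form a cycle of length 2, and a forest has girth $\infty$.
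- **Z-matrix.** This is a symmetric matrix with non-positive off-diagonal entries. The positive definite ones of order $p$ form the set $\mathcal M^p$.

Section 2 states the problem and reviews earlier work. Section 3 presents the results, Section 4 works out examples, and Section 5 concludes. Proofs are in the appendix.

## 2 Problem Formulation and Related Works

### 2.1 Problem Formulation

Let $S$ be the sample covariance matrix and $\Lambda\ge0$ the symmetric matrix of $\ell_1$ weights, with zero diagonal. With $A=S-\Lambda$, the estimator $\Theta^\star$ solves
$$
f^\star=\min_{\Theta\in\mathcal M^p}f(\Theta),\qquad f(\Theta)=-\log\det\Theta+\langle\Theta,A\rangle .\tag{1}
$$
We rescale the variables to unit variance and use only the following property of $A$.

**Assumption 2.1.** $A_{ii}=1$, and $A_{ij}<1$ for $i\ne j$.

Put $T_{ij}=\max(A_{ij},0)$ for $i\neq j$. The pairs with $T_{ij}>0$ form the *thresholded graph*.

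More generally, call a symmetric matrix $X$ *admissible* if $X_{ii}>0$ and $X_{ij}<\sqrt{X_{ii}X_{jj}}$ for $i\ne j$. We write $\varphi(X)$ and $\widehat\Theta(X)$ for the value and the solution of (1) with $X$ in place of $A$.

### 2.2 Related Works

Exact formulas are known for acyclic thresholded graphs [4, 5], for chordal graphs under further conditions [6], and across bridges [1]. For the graphical lasso on general graphs, Fattahi and Sojoudi [5] bound the error of the acyclic formula by a quantity that decays exponentially in the girth. Their bound also carries a factor counting the paths between two nodes, so it is effective for small thresholded entries.

Some such restriction is unavoidable for that formula. Csikvári and Szegedy [7] study maximum-determinant completions with a common correlation $\tau$ on all edges. On $d$-regular graphs of large girth, they show that the tree value is asymptotically correct for $\tau<1/(d-1)$ and incorrect for $\tau>1/(d-1)$, where they prove a one-sided bound. Lemma A.2 and inequality (14) below adapt their arguments.

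The gluing formula is a Bethe approximation. For a *given* precision matrix, Johnson, Chernyak and Chertkov [8] express the error of the Bethe determinant through a non-backtracking matrix; see also [9, 10]. Identity (9) below is a cluster version of this known formula. Their error per node is at most $\varrho^\gamma/(\gamma(1-\varrho))$, where $\gamma$ is the girth and $\varrho$ is the spectral radius of that matrix. Whenever deflation is needed, our problem sits at $\varrho=1$, where this bound is infinite.

Three further ideas come from spin systems. The deflation vector plays the role of the magnetization in the Bethe theory of ferromagnets [11, 12]. Graph covers are a standard tool for Bethe approximations [13]. Couplings of small Frobenius norm are known to behave in a mean-field way [14].

We go beyond these works by identifying the estimator itself on both sides of the threshold, for arbitrary data and with an explicit error.

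## 3 Proposed Methods

### 3.1 Gluing and Rank-One Deflation

Fix any partition. For admissible $X$, let $r_{ij}=\max(X_{ij},0)/\sqrt{X_{ii}X_{jj}}$. The *glued matrix* is
$$
\Psi(X)_{ij}=\begin{cases}
[\widehat\Theta(X_{\mathcal V_k})]_{ii}+\dfrac1{X_{ii}}\displaystyle\sum_{m\notin\mathcal V_k}\frac{r_{im}^2}{1-r_{im}^2}& i=j\in\mathcal V_k,\\[2mm]
[\widehat\Theta(X_{\mathcal V_k})]_{ij}& i\ne j,\ \ i,j\in\mathcal V_k,\\[1mm]
-\dfrac{r_{ij}}{(1-r_{ij}^2)\sqrt{X_{ii}X_{jj}}}&\{i,j\}\text{ a cross pair},
\end{cases}\tag{2}
$$
and the *glued value* is
$$
L(X)=\sum_k\varphi(X_{\mathcal V_k})+\sum_{\text{cross pairs}}\log(1-r_{ij}^2).
$$
The formula of [1] is $\Psi(A)$. We apply it to deflated data. On the set $\mathcal D=\{v\ge0: A-vv^\top\text{ is admissible}\}$, define
$$
\Theta(v)=\Psi(A-vv^\top),\qquad \ell(v)=L(A-vv^\top).
$$
We call $v\in\mathcal D$ *stable* if $\Theta(v)\succeq0$ and $\Theta(v)v\ge0$. We call it a *deflation vector* if
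$$
\Theta(v)\succeq0\quad\text{and}\quad\Theta(v)v=0 .
$$

The *cut edges* of $v$ are the cross pairs $e=\{i,j\}$ with $T_{ij}>v_iv_j$. Their weights are
$$
w_e=-\Theta(v)_{ij}=\frac{T_{ij}-v_iv_j}{(1-v_i^2)(1-v_j^2)-(T_{ij}-v_iv_j)^2}.\tag{3}
$$
Since $\Theta(v)$ may be singular, we also use a damped matrix $\Theta_t(v)$, for $0\le t\le1$. It is obtained by multiplying the cross entries of $A-vv^\top$ by $t$ before applying $\Psi$.

### 3.2 Main Results

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every partition.*

1. *$\ell(v)\le f^\star$ for all $v\in\mathcal D$.*
2. *There is exactly one deflation vector $v^\star$. It maximizes $\ell$ on $\mathcal D$, and $\ell$ has no other local maximizer.*

In particular, $v^\star=0$ exactly when the formula of [1] is positive semidefinite.

**Theorem 3.2.** *Let $v$ be stable. Then $w_e\le T_e/(1-T_e^2)$ for every cut edge.*

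*Choose any set $Y$ of nodes and any set $W$ of cut edges. Let $H$ consist of the cut edges that are outside $W$ and have no endpoint in $Y$. Suppose that $H$ has girth at least $\gamma\ge 2$ and that $T_e\le\tau<1$ on $H$. Put*
$$
\eta=2|Y|+|H|\,\tau^{\lceil\gamma/2\rceil},\qquad
\kappa=\sum_{\text{cut edges}}w_eT_e,\qquad
\lambda=\Big(\frac2p\sum_{e\in W}w_e^2\Big)^{1/4}.
$$
*For every $0\le t<1$, the matrix $\Theta_t(v)+\lambda I$ is feasible, and*
$$
\ell(v)\le f^\star\le f(\Theta_t(v)+\lambda I)\le\ell(v)+v^\top\Theta(v)v+2(1-t)\kappa+2\eta\log\frac1{1-t}+p(2\lambda+\lambda^4).\tag{4}
$$

**Comments.** Take $v=v^\star$ and $W=\emptyset$. If $\eta>0$, choose $t=\kappa/(\kappa+\eta)$. Since $x/(1+x)\le\log(1+x)$, we obtain
$$
f(\Theta_t(v^\star))-\ell(v^\star)\le4\eta\log(1+\kappa/\eta).\tag{5}
$$
If also $Y=\emptyset$, the error per cut edge is at most
$$
4\tau^m\log\Big(1+\frac{\tau^{2-m}}{1-\tau^2}\Big),\qquad m=\lceil\gamma/2\rceil .
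$$
This tends to zero exponentially for every $\tau<1$, and the interiors of the clusters play no part in it.

By first-order optimality, $f(\Theta)-f^\star\ge2\,\mathrm{KL}\big(\mathcal N(0,\Theta^{\star-1})\,\|\,\mathcal N(0,\Theta^{-1})\big)$. So (4) also controls the fitted distribution.

The set $Y$ absorbs short cycles, and $W$ absorbs light edges. For the singleton partition, these two devices capture every asymptotically exact case.

**Theorem 3.3.** *Consider a sequence of problems and partitions with $p\to\infty$, in which $T_{ij}\le\tau$ on all cross pairs for a fixed $\tau<1$. Let (C) be the following condition.*

> *(C) For every $\varepsilon>0$ and every $k$, there is a set $Y$ of $o(p)$ nodes such that the cut edges of $v^\star$ with $w_e>\varepsilon$ and no endpoint in $Y$ have girth greater than $k$.*

*If (C) holds, then $f(\Theta_t(v^\star)+\lambda I)-\ell(v^\star)=o(p)$ for suitable sequences $t$ and $\lambda$. For singleton partitions, $f^\star-\ell(v^\star)=o(p)$ if and only if (C) holds.*

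Since $w_e\le T_e/(1-T_e^2)$, it suffices to check (C) for the cross pairs with $T_e>\varepsilon$. This can be done before $v^\star$ is known.

**The role of MTP₂ constraints.** The sign constraints make $\ell$ a lower bound. They also make the non-backtracking matrix non-negative, so that it can be rescaled to a Markov chain. Finally, they explain why rank one suffices: the kernel of a connected positive semidefinite Z-matrix has dimension at most one.

**Proposed solving framework.** Appendix B shows that $\ell$ is continuously differentiable, has compact superlevel sets, and satisfies $\nabla\ell(v)=-2\Theta(v)v$. Fix $\mu>0$ and run gradient ascent with Armijo steps on $\ell(v)+2\mu\sum_i\log v_i$.

- **Each evaluation is local.** It solves each cluster once and passes once over the thresholded cross pairs. No $p\times p$ matrix is factorized.
- **The method terminates.** The iterates stay in a compact subset of the interior of $\mathcal D$, so the gradient tends to zero. After finitely many steps, $0<v_i(\Theta(v)v)_i\le2\mu$ for all $i$.
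- **The output is certified.** Such a $v$ is stable, and (4) applies with $v^\top\Theta(v)v\le2\mu p$.

### 3.3 Connection to Existing Research

If the thresholded cross pairs have girth $\infty$, Lemma A.4 gives $\Theta(0)\succ0$, so $v^\star=0$. Taking $\eta=\lambda=0$ and $t\to1$ in (4) gives $\Theta(0)=\Theta^\star$, which is the main theorem of [1].

For the singleton partition, $\Theta(v)$ is explicit in $v$. The acyclic formula of [4, 5] then extends to graphs of large girth, with no path count and no smallness condition.

**Corollary 3.4.** *Let the thresholded graph have maximum degree $\Delta$ and finite girth $\gamma$, and let $T_{ij}\le\tau<1$. For the singleton partition,*
$$
\frac1p\,\|\Theta^\star-\Theta(v^\star)\|_F^2\le c(\Delta,\tau)\,\gamma\,\tau^{\gamma/2}.
$$

## 4 Solvable Examples

All examples use the singleton partition. They are analytic, and no numerical experiments are reported.

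### 4.1 Regular Graphs

Let $A_{ij}=\tau$ on the edges of a $d$-regular graph, $d\ge3$, and $A_{ij}=0$ on the other pairs. For $v=\sqrt u\,\mathbf 1$ with $0\le u<\tau$, put $\rho=(\tau-u)/(1-u)$. Then
$$
\Theta(v)\mathbf 1=\frac{1-(d-1)\rho}{(1-u)(1+\rho)}\,\mathbf 1 .\tag{6}
$$
If $\tau\le1/(d-1)$, then $v^\star=0$. Otherwise the formula of [1] is indefinite, and the deflation vector is given by
$$
u^\star=\frac{(d-1)\tau-1}{d-2},\qquad w_e=\frac1{d(1-\tau)}.
$$
By Corollary 3.4, the optimal edge weights converge in mean square to this value as the girth grows. For $d=10$ and $\tau=1/2$, the limit is $1/5$, whereas the bridge value $\tau/(1-\tau^2)$ is $2/3$.

The vector $v^\star$, its cut edges and the bound (5) are unchanged if the zero entries of $A$ are raised to any values up to $u^\star$. The thresholded graph can then be complete.

### 4.2 Sharpness

**Proposition 4.1.** *In Section 4.1, let $d\ge4$ and $\tau=2/(d-1)$. Then $f^\star-\ell(v^\star)\ge\frac12\log(p/d)-1$.*

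For each prime power $q$ and each $m\in\{3,4,6\}$, there is a $(q+1)$-regular graph of girth $2m$ on $2(q^m-1)/(q-1)$ nodes [16]. With $Y=W=\emptyset$, these graphs have $\eta\asymp1$ and $\kappa\asymp q^{m-2}$. So (5) bounds $f^\star-\ell(v^\star)$ by $O(\log q)$, while Proposition 4.1 bounds it below by $\frac{m-2}2\log q-O(1)$. At these girths, the exponent $\lceil\gamma/2\rceil$ cannot be raised and the logarithm in (5) cannot be removed.

### 4.3 Random Graphs

Let the thresholded graph be Erdős–Rényi with fixed mean degree $d>1$, with arbitrary entries $T_{ij}\le\tau<1$. It has $O(d^\gamma)$ cycles shorter than $\gamma$ in expectation. Put one node of each into $Y$, and choose $\gamma$ so that $d^\gamma\asymp p\tau^{\gamma/2}$. Then (5) gives an error of order $p^{1-\alpha}\log p$ in probability, where
$$
\alpha=\frac{\log(1/\tau)}{\log(1/\tau)+2\log d}.
$$

## 5 Conclusions and Discussions

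Bridges make the decomposition of [1] exact, but they are not needed to make it accurate. The combined effect of the long cycles between clusters is captured by one vector, which can be computed from the sub-problems alone.

Three limitations remain. The guarantees concern the objective and the mean-square error, and not each individual entry. The sharpness and necessity results concern the value $\ell(v^\star)$. Finally, we prove that the solving framework terminates but do not bound its number of iterations.

# Appendix

Appendix A proves Theorem 3.2 and part 1 of Theorem 3.1. Appendix B proves part 2, and Appendix C proves the remaining statements.

## A Proof of Theorem 3.2

### A.1 Definitions and Important Properties

We use three standard facts about a Z-matrix $M$ [15].

- $M\succeq0$ if and only if $Mx\ge0$ for some $x>0$.
- If $M\succeq0$ is singular and has connected support, its kernel is spanned by a positive vector.
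- If $M\succ0$, then $M^{-1}\ge0$, and $(M^{-1})_{ij}>0$ exactly when $i$ and $j$ are connected in the support of $M$.

The first lemma collects known properties of (1); see [2, 3, 7].

**Lemma A.1.** *Let $X$ be admissible of order $n$.*

1. *$\widehat\Theta=\widehat\Theta(X)$ exists, is unique and is continuous in $X$. Moreover, $\nabla\varphi(X)=\widehat\Theta$.*
2. *$R=\widehat\Theta^{-1}$ satisfies $R\ge X$, with equality wherever $\widehat\Theta_{ij}\neq0$. Hence $(\widehat\Theta X)_{ii}=1$ and $\varphi(X)=n+\log\det R$.*
3. *If $X$ has unit diagonal, $i\ne j$ and $\widehat\Theta_{ij}\ne0$, then $X_{ij}>0$ and $|\widehat\Theta_{ij}|\le X_{ij}/(1-X_{ij}^2)$. The inequality is strict if $\{i,j\}$ lies on a cycle of the support of $\widehat\Theta$.*

*Proof.* Let $R_0\succ0$ have the diagonal of $X$ and a common correlation $s\in(0,1)$ exceeding every $r_{ij}$. Then $\langle\Theta,X\rangle\ge\langle\Theta,R_0\rangle$ on $\mathcal M^n$. So the strictly convex objective is coercive, locally uniformly in $X$. With Danskin's theorem, this gives part 1. Part 2 is the KKT system.

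For part 3, let $e=\{i,j\}$ and let $U$ be its complement. The off-diagonal entry of the Schur complement identity for $R_e^{-1}$ reads
$$
\frac{X_{ij}}{1-X_{ij}^2}=|\widehat\Theta_{ij}|+\widehat\Theta_{iU}\widehat\Theta_U^{-1}\widehat\Theta_{Uj}.
$$
The last term is non-negative, and it is positive if a path joins $i$ to $j$ through $U$. ∎

Replacing $X$ by $DXD$, with $D$ positive diagonal, adds $2\log\det D$ to both $\varphi$ and $L$. It replaces $\Psi(X)$ by $D^{-1}\Psi(X)D^{-1}$. In the rest of A.1 and in A.2, we may therefore take $X$ to have unit diagonal.

**Lemma A.2.** *Let $X^\circ$ be obtained from $X$ by setting a positive cross entry $r=X_{ij}$ to zero. Put $u=|\widehat\Theta(X)_{ij}|(1-r^2)$, so that $u\le r$. Then*
$$
(\varphi-L)(X)\ge(\varphi-L)(X^\circ)+\log\frac{1-u^2}{1-r^2}.\tag{7}
$$
*Consequently $L(X)\le\varphi(X)$.*

*Proof.* We use the deletion step of [7, Theorem 5.1]. Let $w=|\widehat\Theta_{ij}|$. Subtract $w\begin{pmatrix}r&-1\\-1&r\end{pmatrix}$ from the $\{i,j\}$ block of $\widehat\Theta$, and call the result $\Theta^\circ$. Then $\Theta^\circ_{ij}=0$ and $\langle\Theta^\circ,X^\circ\rangle=\langle\widehat\Theta,X\rangle$.

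If $w>0$, then $R_{ij}=r$. The eigenvalues of the Schur complement on $\{i,j\}$ therefore change from $1/(1\pm r)$ to $(1\pm u)/(1\pm r)$. So $\Theta^\circ$ is feasible and $\det\Theta^\circ=(1-u^2)\det\widehat\Theta$. The same is trivially true if $w=0$. Thus $\varphi(X^\circ)\le\varphi(X)-\log(1-u^2)$, which is (7).

Repeating this step reduces the last claim to the case of no positive cross entries. There $\langle\Theta,X\rangle\ge\sum_k\langle\Theta_{\mathcal V_k},X_{\mathcal V_k}\rangle$ for all feasible $\Theta$, and Fischer's inequality gives $\varphi\ge L$. ∎

It follows that $\ell(v)\le\varphi(A-vv^\top)\le\varphi(A)=f^\star$, which is part 1 of Theorem 3.1.

Let $K=\bigoplus_k\widehat\Theta(X_{\mathcal V_k})$ and $C=K^{-1}$. Then $C$ has unit diagonal and entries in $[0,1]$. For each positive cross entry $\rho_e=X_{ij}$, let $E_e(r)$ be the matrix
$$
\frac1{1-r^2}\begin{pmatrix}r^2&-r\\-r&r^2\end{pmatrix}
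$$
placed on $e=\{i,j\}$. The damped glued matrix is
$$
\Psi_t=K+\sum_eE_e(t\rho_e),\qquad \Psi_1=\Psi=\Psi(X).
$$
Call the clusters and these cut edges *pieces*. For a cluster $U$, let $K^U=K_U$. For a cut edge, let $K^e=X_e^{-1}$. Each $K^U$ is a positive definite Z-matrix whose inverse has unit diagonal. After padding with zeros,
$$
\Psi=I+\sum_U(K^U-I_U).\tag{8}
$$

**Lemma A.3.** *If $x\ge0$ and $\Psi x\ge0$, then $b^U:=K^Ux_U\ge0$ for every piece $U$.*

*Proof.* Otherwise, choose $(U,i)$ with $b_i^U<0$ and $x_i$ as small as possible. By (8),
$$
0\le(\Psi x)_i=b^U_i+\sum_{U'\ni i,\ U'\ne U}(b_i^{U'}-x_i).
$$
So some piece $U'$ has $b^{U'}_i>x_i$. Put $M=K^{U'}$ and $y=x_{U'}-x_iM^{-1}\mathbf e_i$. Then $y_i=0$ and $(My)_i>0$. Since $M$ is a Z-matrix, the set $Z=\{j:y_j<0\}$ is non-empty.

For $j\in Z$ we have $x_j<x_i$, so $(My)_j=b_j^{U'}\ge0$ by minimality. Hence $M_Zy_Z=(My)_Z-M_{ZZ^c}y_{Z^c}\ge0$. This gives $y_Z\ge0$, a contradiction. ∎

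Each cut edge gives two opposite *arcs* $s$ and $\bar s$. An arc $s$ has tail $s^-$ and head $s^+$. Define the non-backtracking matrix by
$$
B_{ss'}=C_{s^+s'^-}\,\rho_{s'}\quad(s'\ne\bar s),\qquad B_{s\bar s}=0 .
$$
Walks in its support are non-backtracking walks in the multigraph on the clusters. Since $B_{\bar s\bar s'}=B_{s's}\rho_{s'}/\rho_s$, reversing a set of arcs preserves the spectrum of the corresponding principal submatrix.

**Lemma A.4.** *For $0\le t\le1$,*
$$
\det\Psi_t=\det K\cdot\frac{\det(I-tB)}{\prod_e(1-t^2\rho_e^2)}.\tag{9}
$$
*Hence $\Psi_t\succ0$ whenever $tB$ has spectral radius less than 1. If $\Psi\succeq0$, then $B$ has spectral radius at most 1.*

*Proof.* Let $N\mathbf e_s=\mathbf e_{s^+}$, $J\mathbf e_s=\mathbf e_{\bar s}$ and $Q=\operatorname{diag}(t\rho_s)$. Then $I-tB=(I+JQ)-N^\top CNJQ$. Working on each pair $\{s,\bar s\}$ gives
$$
\det(I+JQ)=\prod_e(1-t^2\rho_e^2),\qquad NJQ(I+JQ)^{-1}N^\top=-\sum_eE_e(t\rho_e).
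$$
Sylvester's determinant identity now gives (9). Positive definiteness follows by continuity from $\Psi_0=K$.

For any vector $x$, put $h_s=(x_{s^+}-\rho_sx_{s^-})/(1-\rho_s^2)$. The numbers $h_s$ and $h_{\bar s}$ are the two entries of $K^ex_e$, and $x_{s^+}=h_s+\rho_sh_{\bar s}$. Since $\Psi x=Kx-\sum_s\rho_sh_s\mathbf e_{s^-}$, we get
$$
x=C\Psi x+\sum_s\rho_sh_s\,C\mathbf e_{s^-},\qquad (Bh)_s=h_s-(C\Psi x)_{s^+}.\tag{10}
$$

If $\Psi\succeq0$, choose $x>0$ with $\Psi x\ge0$. Then $h\ge0$ by Lemma A.3, and $Bh\le h$ by (10). Let $Z=\{s:h_s=0\}$. Then $B_{ZZ^c}=0$, and $B_{Z^c}$ has spectral radius at most 1. Because $x>0$, the reversal of $Z$ lies in $Z^c$. So $B_Z$ also has spectral radius at most 1. ∎

### A.2 Closed Walks at Spectral Radius One

Suppose that $B$ has spectral radius at most 1, and fix $t<1$. For a set $U$ of arcs, put
$$
\Omega(U)=-\log\det(I-tB_U)=\sum_{k\ge1}\frac{t^k}k\operatorname{tr}B_U^k .
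$$
In the next two proofs we may replace $B$ by $\theta B$ and let $\theta\uparrow1$. We may thus assume that $g=(I-B_U)^{-1}\mathbf 1$ exists and is positive. The matrix $P=\operatorname{diag}(g)^{-1}B_U\operatorname{diag}(g)$ has row sums at most 1, and it gives every closed walk the same weight as $B_U$.

**Lemma A.5.** *Let $U$ consist of the arcs of a set $H$ of cut edges with girth at least $\gamma$ and with $\rho_e\le\tau$. Put $m=\lceil\gamma/2\rceil$. Then $\Omega(U)\le2|H|\tau^m\log\frac1{1-t}$.*

*Proof.* It suffices to show that $\operatorname{tr}P^k\le|U|\tau^m$ for all $k$. There is no closed walk shorter than $\gamma$, so assume $k\ge\gamma\ge m$.

Between two given arcs there is at most one walk with $m$ steps. Indeed, two such walks would have distinct non-backtracking middle parts of length $m-1$ with the same ends. Their union would contain a cycle of length at most $2m-2<\gamma$.

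Let $\omega$ be a rooted closed walk with $k$ steps and weight $P(\omega)>0$. Let $q_a(\omega)$ be the product of the $m$ consecutive entries of $P$ along $\omega$ that start at position $a$, read cyclically. The entries of $B_U$ are at most $\tau$, so
$$
\prod_{a=0}^{k-1}q_a(\omega)=P(\omega)^m\le\tau^{km}.
$$
By the AM–GM inequality, $1\le\frac1k\sum_a\tau^m/q_a(\omega)$. Multiply by $P(\omega)$, sum over $\omega$, and use rotation invariance:
$$
\operatorname{tr}P^k\le\tau^m\sum_\omega\frac{P(\omega)}{q_0(\omega)}\le\tau^m\sum_{s,s'}(P^{k-m})_{s's}\le\tau^m|U| .
$$
The middle inequality holds because the last $k-m$ steps of $\omega$ determine the first $m$. ∎

**Lemma A.6.** *Deleting from $U$ all arcs incident to a node $i$ lowers $\Omega(U)$ by at most $4\log\frac1{1-t}$.*

*Proof.* By reversal, it suffices to prove the bound $2\log\frac1{1-t}$ for deleting the set $O\subseteq U$ of arcs with tail $i$. Put $U'=U\setminus O$. Taking a Schur complement gives
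$$
\Omega(U)-\Omega(U')=\sum_{k\ge1}\frac{\operatorname{tr}F^k}k,\qquad F=tP_O+t^2P_{OU'}(I-tP_{U'})^{-1}P_{U'O}.
$$
The matrix $F$ records first returns to $O$, discounted by $t$ per step, so its row sums are at most $t$. We show that $\operatorname{tr}F^k\le2t^k$. This is clear if $|O|\le1$.

Otherwise, put $\pi_s=\rho_sg_s$ for $s\in O$. Let $s_0$ maximize $\pi$, and let $\Pi=\sum_{s\ne s_0}\pi_s$. Every row $z$ of $P_{UO}$ is a non-negative multiple of $\pi$ with at most one entry replaced by zero. Hence
$$
z_s\le\frac{\pi_s}{\Pi}\sum_{s'}z_{s'}\qquad\text{for all }s\in O.
$$
The rows of $F^k$ are non-negative combinations of such rows, so they satisfy the same inequality. Their sums are at most $t^k$. Therefore $\operatorname{tr}F^k\le t^k+t^k\sum_{s\ne s_0}\pi_s/\Pi=2t^k$. ∎

### A.3 Proof of Theorem 3.2

Put $c_i=1-v_i^2$, $D=\operatorname{diag}(\sqrt{c_i})$, $X=D^{-1}(A-vv^\top)D^{-1}$ and $x=D^{-1}v$. Then $\Theta_t:=\Theta_t(v)=D^{-1}\Psi_tD^{-1}$. Stability means that $\Psi\succeq0$ and $\Psi x\ge0$. By Lemma A.4, $\Theta_t\in\mathcal M^p$.

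**Step 1: the weights.** For a cut edge $e=\{i,j\}$, let $M=A_e-v_ev_e^\top$ and $b=M^{-1}v_e$. Lemma A.3 gives $b\ge0$. For $\theta>0$, the Sherman–Morrison formula gives
$$
\big[(M+\theta v_ev_e^\top)^{-1}\big]_{ij}=-w_e-\frac{\theta\,b_ib_j}{1+\theta v_e^\top b}.\tag{11}
$$
Taking $\theta=1$ yields $w_e\le T_e/(1-T_e^2)$. Since $\rho_e/(1-\rho_e^2)=w_e\sqrt{c_ic_j}\le w_e$, we also have $\rho_e\le T_e$.

**Step 2: the edges in $W$.** Let $\Theta_t^\circ=D^{-1}\big(K+\sum_{e\notin W}E_e(t\rho_e)\big)D^{-1}$. Its non-backtracking matrix is a principal submatrix of $B$, so $\Theta^\circ_t\succ0$ by Lemma A.4.

The difference $\Theta_t^\circ-\Theta_t$ has non-positive diagonal, and its off-diagonal part has Frobenius norm at most $\sqrt p\,\lambda^2$. If $W\ne\emptyset$, then $\|(\Theta_t+\lambda I)^{-1}\|_F\le\sqrt p/\lambda$. Concavity of $\log\det$ then gives $\log\det\Theta_t^\circ\le\log\det(\Theta_t+\lambda I)+p\lambda$. In all cases,
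$$
f(\Theta_t+\lambda I)\le-\log\det\Theta_t^\circ+\langle\Theta_t,A\rangle+2p\lambda .
$$

**Step 3: the determinant.** Apply (9) to $\Theta_t^\circ$. Then use Lemma A.6 for each node of $Y$ and Lemma A.5 for $H$. Since $-\sum_{e\in W}\log(1-t^2\rho_e^2)\le\sum_{e\in W}w_e^2\le p\lambda^4$, we obtain
$$
-\log\det\Theta_t^\circ\le\sum_i\log c_i-\log\det K+\sum_e\log(1-t^2\rho_e^2)+2\eta\log\frac1{1-t}+p\lambda^4,
$$
where $e$ runs over all cut edges.

Define $\psi_e(r)=\log(1-r^2)+\langle E_e(r),X+xx^\top\rangle$. We have $\langle\Theta_t,A\rangle=\langle\Psi_t,X+xx^\top\rangle$, $\langle K,X\rangle=p$ and $\langle E_e(\rho_e),X\rangle=0$. Also,
$$
\ell(v)=\sum_i\log c_i+p-\log\det K+\sum_e\log(1-\rho_e^2).
$$
Combining these relations gives
$$
f(\Theta_t+\lambda I)-\ell(v)\le v^\top\Theta(v)v+\sum_e\big[\psi_e(t\rho_e)-\psi_e(\rho_e)\big]+2\eta\log\frac1{1-t}+p(2\lambda+\lambda^4).\tag{12}
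$$

**Step 4: the cost of damping.** Let $e=\{i,j\}$, $\rho=\rho_e$ and $0\le r\le\rho$. Differentiation gives
$$
-\frac{\psi_e'(r)}2=\frac{(\rho-r)(1+r^2)+x_ix_j(1+r^2)-r(x_i^2+x_j^2)}{(1-r^2)^2}
\le\frac{\rho(1-r^2)+x_ix_j(1-r)^2}{(1-r^2)^2}\le\frac{\rho+x_ix_j}{1-\rho^2}.
$$
Since $T_e=\sqrt{c_ic_j}\,(\rho+x_ix_j)$, integration yields $\psi_e(t\rho)-\psi_e(\rho)\le2(1-t)w_eT_e$. Substituting this into (12) proves (4). ∎

## B Proof of Theorem 3.1

Part 1 was proved after Lemma A.2. By Lemma A.1 and direct differentiation, $L$ is continuously differentiable with $\nabla L=\Psi$. So $L$ is non-increasing in each off-diagonal entry, and $\nabla\ell(v)=-2\Theta(v)v$.

The function $f$ is $\beta^{-2}$-strongly convex on matrices of spectral norm at most $\beta$. For two such feasible matrices, evaluating $f$ at their midpoint gives
$$
\|\Theta-\Theta'\|_F^2\le4\beta^2\big(f(\Theta)+f(\Theta')-2f^\star\big).\tag{13}
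$$

**Step 1: a maximizer exists.** For every pair $i\ne j$,
$$
L(X)\le p+\sum_k\log X_{kk}+\log(1-r_{ij}^2).
$$
To see this, test each sub-problem with the inverse of its diagonal part, also keeping the entry $\max(X_{ij},0)$ if $i$ and $j$ both lie in that cluster. On a superlevel set of $\ell$, all the numbers $1-v_k^2$ and $1-r_{ij}^2$ are therefore bounded away from zero. So these sets are compact. Since $0\in\mathcal D$, the maximum is attained.

**Step 2: every local maximizer $v$ is a deflation vector.** Write $\Theta=\Theta(v)$. If $v_i>0$, then $(\Theta v)_i=0$. If $v_i=0$, optimality gives $(\Theta v)_i\ge0$, while the signs of $\Theta$ give $(\Theta v)_i\le0$. Hence $\Theta v=0$, and $\Theta_{ij}=0$ whenever $v_i=0<v_j$.

The block of $\Theta$ on the support of $v$ has a positive null vector, so it is positive semidefinite. For the other block, let $y\ge0$ vanish on the support of $v$. The matrix $vy^\top+yv^\top$ is non-negative with zero diagonal. So for small $\varepsilon>0$,
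$$
\ell(v)\ge\ell(v+\varepsilon y)\ge L(A-vv^\top-\varepsilon^2yy^\top)=\ell(v)-\varepsilon^2y^\top\Theta y+o(\varepsilon^2).
$$
Thus $y^\top\Theta y\ge0$. Since $z^\top\Theta z\ge|z|^\top\Theta|z|$ for all $z$, this block is positive semidefinite too.

**Step 3: two deflation vectors $v,v'$ give the same matrix.** We pass to a cover of large girth. Orient the set $\mathcal E_0$ of thresholded cross pairs, and fix $\gamma\ge2$. Free groups are residually finite. Hence there is a finite group $\Gamma$ with elements $g_e$, $e\in\mathcal E_0$, in which no non-empty reduced word of length less than $\gamma$ equals the identity.

Define a problem on $\mathcal V\times\Gamma$ with clusters $\mathcal V_k\times\{g\}$. Its data matrix has a copy of $A_{\mathcal V_k}$ on each cluster. For each $e=(i,j)\in\mathcal E_0$ and $g\in\Gamma$, it has the entry $A_{ij}$ between $(i,g)$ and $(j,gg_e)$. All other entries are zero. This problem satisfies Assumption 2.1, and its thresholded cross pairs have girth at least $\gamma$.

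Lift vectors by setting $y_{(i,g)}=y_i$. The lift of $v$ has glued value $|\Gamma|\ell(v)$. Its damped matrix consists of $|\Gamma|$ copies of each entry of $\Theta_t(v)$, and it maps the lift of $y$ to the lift of $\Theta_t(v)y$. Lifting $v$, together with a vector $y>0$ satisfying $\Theta(v)y\ge0$, shows that the lift of $v$ is a deflation vector. The same holds for $v'$.

Apply Theorem 3.2 to the cover, with $Y=W=\emptyset$ and $\tau=\max T_{ij}$. Both lifted damped matrices are within $|\Gamma|\delta$ of optimal, where
$$
\delta=2(1-t)|\mathcal E_0|\frac{\tau^2}{1-\tau^2}+2|\mathcal E_0|\tau^{\gamma/2}\log\frac1{1-t}.
$$
Their spectral norms are at most $\beta$, the largest absolute row sum of $\Theta(v)$ and $\Theta(v')$. By (13), $\|\Theta_t(v)-\Theta_t(v')\|_F^2\le8\beta^2\delta$. Letting $\gamma\to\infty$ and then $t\to1$ gives $\Theta(v)=\Theta(v')$.

**Step 4: $v=v'$.** Suppose that they differ on a component $U$ of the support of their common matrix. Both lie in its kernel. After exchanging them if necessary, $v_U>0$ and $v'_U=\alpha v_U$ with $0\le\alpha<1$.

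Use the notation of Appendix A for $v$, with $h$ built from $x=D^{-1}v$. Then $h\ge0$ by Lemma A.3, and $Bh=h$ by (10). A cut edge inside $U$ has the same weight for $v$ and $v'$. So (11) with $\theta=1-\alpha^2$ gives
$$
h_sh_{\bar s}=0\quad\text{for every arc $s$ inside }U.
$$

By the first identity in (10), some arc inside $U$ has $h_s>0$. Choose one with $h_s$ maximal. Since $Bh=h$, there is an arc $s'$, also inside $U$, with $B_{ss'}h_{s'}>0$.

Suppose that there is a second such arc $s''$. The tails of $s'$ and $s''$ are both connected to $s^+$ in the support of $K$, so $B_{\bar s's''}>0$. Then $h_{\bar s'}>0$, contradicting $h_{s'}h_{\bar s'}=0$. So $s'$ is unique, and $h_s=B_{ss'}h_{s'}<h_{s'}$. This contradicts maximality.

Steps 1 and 2 give existence, and Steps 3 and 4 give uniqueness. By Step 2, $v^\star$ is the only local maximizer. ∎

## C Remaining Proofs

In this appendix, $\Theta=\Theta(v^\star)$.

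### C.1 Proof of Theorem 3.3

Since $\langle\Theta,A-v^\star v^{\star\top}\rangle=p$ and $\Theta v^\star=0$, we have $\langle\Theta,A\rangle=p$. Therefore
$$
0\le\mathbf 1^\top\Theta\mathbf 1=p+\langle\Theta,\mathbf 1\mathbf 1^\top-A\rangle\le p-2(1-\tau)\sum_ew_e .\tag{14}
$$
Thus $\kappa\le\sum_ew_e\le\nu p$, where $\nu=1/(2-2\tau)$.

**Sufficiency.** Fix $\varepsilon$, $k$ and $t$. Take $Y$ from (C) and $W=\{e:w_e\le\varepsilon\}$. Then $|H|\le\nu p/\varepsilon$ and $\lambda^4\le2\varepsilon\nu$. By (4), the upper limit of $(f(\Theta_t+\lambda I)-\ell(v^\star))/p$ is at most
$$
2(1-t)\nu+\frac{2\nu}\varepsilon\tau^{k/2}\log\frac1{1-t}+2(2\varepsilon\nu)^{1/4}+2\varepsilon\nu .
$$
Let $k\to\infty$, then $\varepsilon\to0$ and $t\to1$, and take a diagonal sequence.

**Necessity for singleton partitions.** Suppose that (C) fails. Then there are $\varepsilon$, $k$ and $\delta>0$ such that, along a subsequence, at least $\delta p$ nodes are needed to meet all cycles of length at most $k$ whose weights all exceed $\varepsilon$. A maximal family of node-disjoint such cycles has at least $\delta p/k$ members.

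We have $\sum_i1/c_i\le\operatorname{tr}\Theta=p+2\kappa\le(1+2\nu)p$. So for a small fixed $\theta>0$, at least $\delta p/(2k)$ of these cycles have $c_i\ge\theta$ at every node. Their edges satisfy $\rho_0\le\rho_e\le\tau$, where $\rho_0=\varepsilon\theta(1-\tau^2)$.

With $X$ as in A.3, we have $f^\star-\ell(v^\star)\ge(\varphi-L)(X)$. Set to zero all off-diagonal entries of $X$ outside the chosen cycles. This does not increase $\varphi-L$. For positive entries, that is (7). For negative entries, $L$ is unchanged and $\varphi$ does not increase. The resulting matrix is block diagonal, so $\varphi-L$ is a sum over the cycles.

Each term of this sum is positive. Otherwise (7) would force $|\widehat\Theta_e|=\rho_e/(1-\rho_e^2)$ on every edge of that cycle, contradicting the strict inequality in Lemma A.1. By compactness, the terms are bounded below by a positive constant depending only on $\rho_0$, $\tau$ and $k$. Hence $f^\star-\ell(v^\star)$ is at least a constant times $p$ along the subsequence. ∎

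### C.2 Proof of Corollary 3.4

By Lemma A.1 and Theorem 3.2, both $\Theta^\star$ and $\Theta$ are supported on the thresholded graph, with edge weights at most $\tau/(1-\tau^2)$. Moreover, $(\Theta^\star A)_{ii}=1$ by Lemma A.1, and $(\Theta A)_{ii}=1$ by (2) and $\Theta v^\star=0$. So both matrices have absolute row sums at most $\beta=1+\Delta\tau/(1-\tau)$.

From (2) and $\rho_e\le\tau$, we have the entrywise bounds
$$
|\Theta_t|\le|\Theta|,\qquad|\Theta_t-\Theta|\le\frac{2(1-t)}{1-\tau^2}\,|\Theta| .
$$
Take $m=\lceil\gamma/2\rceil$, $t=1-\tau^m$ and $Y=W=\emptyset$. There are at most $p\Delta/2$ cut edges, so (4) gives
$$
f(\Theta_t)-f^\star\le p\Delta\tau^m\Big(\frac{\tau^2}{1-\tau^2}+m\log\frac1\tau\Big).
$$
By (13), $\|\Theta_t-\Theta^\star\|_F^2$ is at most $4\beta^2$ times this quantity. Also, $\|\Theta_t-\Theta\|_F^2\le4p\beta^2\tau^{2m}/(1-\tau^2)^2$. The triangle inequality completes the proof. ∎

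### C.3 Proof of Proposition 4.1

Let $\varepsilon=\sqrt{d/p}$, and choose $u$ so that $\rho=(1-\varepsilon)/(d-1)$. Then $u/(1-u)=(\tau-\rho)/(1-\tau)\ge1/(d-1)$.

Let $\widehat\Theta=\widehat\Theta(A-u\mathbf 1\mathbf 1^\top)$. The matrix $R=\widehat\Theta^{-1}+u\mathbf 1\mathbf 1^\top$ has unit diagonal and satisfies $R\ge A$. So $\langle M,A\rangle\ge\langle M,R\rangle$ for all $M\in\mathcal M^p$. With Lemma A.2, this gives
$$
f^\star\ge p+\log\det R\ge\ell(\sqrt u\,\mathbf 1)+\log\big(1+u\mathbf 1^\top\widehat\Theta\mathbf 1\big).
$$
Lemma A.1, applied after rescaling to unit diagonal, gives
$$
(1-u)\,\mathbf 1^\top\widehat\Theta\mathbf 1\ge p-pd(1-\rho)\frac{\rho}{1-\rho^2}=\frac{p\varepsilon}{1+\rho}\ge p\varepsilon\,\frac{d-1}d .
$$
Hence $u\mathbf 1^\top\widehat\Theta\mathbf 1\ge p\varepsilon/d=\sqrt{p/d}$.

Finally, (6) shows that $\ell(\sqrt u\,\mathbf 1)$, as a function of $\rho$, has derivative $p(1-(d-1)\rho)/(1-\rho^2)$. Integrating up to $\rho=1/(d-1)$ gives
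$$
\ell(v^\star)-\ell(\sqrt u\,\mathbf 1)\le\frac{p\varepsilon^2(d-1)}{2d(d-2)}\le1 .
$$
Combining these estimates proves the proposition. ∎
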